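# A complexity threshold for the extended horizontal linear complementarity problem with the column W-property

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended horizontal linear complementarity problem (EHLCP) is uniquely solvable for all right-hand sides exactly when its block matrix has the column W-property. The known convergence theorems and computable error bounds for its max-min iteration assume much more. We measure the margin with which the W-property holds by a sign-real spectral radius $\rho_s$, and locate the boundary of tractability at $\rho_s=n^{-1+o(1)}$, where $n$ is the order of the problem. This is done by:

- reducing every EHLCP with the column W-property, for any fixed $\delta>0$, to a problem with $\rho_s\le n^{-1+\delta}$ whose iteration matrix has norm at most $1+\delta$, and for which even a barely complementary feasible point reveals the exact solution;
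- proving that it is NP-hard to distinguish such problems from problems without the W-property;
- deriving a computable global error bound of size $e^{O(n\rho_s)}$ for $\rho_s\le1/2$, and a max-min method that runs in polynomial time for $\rho_s=O(\log n/n)$, for any number of blocks.

An example shows that no preconditioning improves the order of the exponent in the error bound.

**Keywords:** extended horizontal linear complementarity problem; column W-property; sign-real spectral radius; max-min iterative method; global error bound

## 1 Introduction

Let $H=(M,H_1,\dots,H_m)$ be a block matrix with blocks in $\mathbb R^{n\times n}$, and let $d=(q,d_1,\dots,d_{m-1})$ with $q\in\mathbb R^n$ and $0<d_i\in\mathbb R^n$. The EHLCP$(H,d)$ asks for $w,x_1,\dots,x_m\ge0$ such that
$$
\begin{aligned}
&Mw=q+\sum_{i=1}^mH_ix_i,\qquad w^Tx_1=0,\\
&x_i\le d_i,\qquad (d_i-x_i)^Tx_{i+1}=0\quad(i=1,\dots,m-1).
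\end{aligned}\tag{1.1}
$$
Two familiar problems are special cases:

- for $m=1$, $M=I$ and $H_1=G$, it is the linear complementarity problem LCP$(G,q)$, and the column W-property says that $G$ is a P-matrix [4];
- for $m=2$ and $M=H_2=I$, it is the box-constrained problem arising from market equilibria and bilateral obstacles [11].

The problem goes back to Kaneko [9]. Sznajder and Gowda [16] characterized its unique solvability by the column W-property. Li and Wu [11] rewrote (1.1) as a piecewise linear equation in a single vector $y$. With
$$A_i=I-M^{-1}H_i,$$
their max-min iteration reads
$$y^{k+1}=\sum_{i=1}^mA_ix_i(y^k)-M^{-1}q,\tag{1.2}$$
where $x_i(y)$ is defined in Lemma 1.2 below. They proved that it converges if
$$\rho\Big(\sum_{i=1}^m|A_i|\Big)<1\quad\text{or}\quad\sum_{i=1}^m\|A_i\|<1.\tag{1.3}$$
They also extended the error bound of Chen and Xiang [3] to the EHLCP, and estimated its constant under conditions of diagonal dominance type.

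Much is known under contraction hypotheses like (1.3). Recent examples are linear pivot bounds [2] and a polynomial-time algorithm for max-norm contractions, see [7]. Under the W-property alone, polynomial solvability is open even for the LCP. Interior point methods are polynomial in the handicap of the matrix [10, 13], and even in its best value over rescalings [6], but the handicap can be exponential. Recognizing P-matrices is co-NP-complete [5].

This raises a natural question: how much is gained when the W-property holds with room to spare? The appropriate measure is Rump's sign-real spectral radius [14, 15], which we extend to block matrices in Definition 1.2. It plays the role of the Perron root for matrices without sign restrictions. The condition $\rho_s<1$ implies the W-property, and every W-problem satisfies it after a change of units. In view of the nonnegative theory, one might expect a bound such as $\rho_s\le1/100$ to make the problem easy.

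Rump's results show that, for $m=1$, the much stronger bound $\rho_s<1/(6n)$ implies (1.3). We prove that this cannot be substantially relaxed, whatever algorithm is used, unless all W-problems are easy.

The main contributions are as follows.

- **Equivalent form with a large margin.** For every fixed $\delta>0$, the general problem is polynomially equivalent to the LCP$(I-A,q)$ of order $N$ with
$$\rho_s(A)\le N^{-1+\delta},\qquad |a_{ij}|\le N^{-1+\delta},\qquad \|A\|_1,\|A\|_\infty\le1+\delta.\tag{1.4}$$
These instances miss both conditions in (1.3) by at most $\delta$ (Theorem 2.2).

- **Hardness of approximate complementarity.** The equivalence persists if one only asks for a feasible point at which the two members of each complementary pair differ by a relative amount $N^{-1+\delta}$ (Theorem 2.2).

- **Limits of checkable conditions.** Unless P = NP, no polynomial-time sufficient test for the W-property accepts all matrices satisfying (1.4). Hence Rump's $O(N)$-approximation of $\rho_s$ has the optimal exponent (Theorem 2.3).

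- **Global error bound and polynomial solvability.** If $\rho_s\le\theta<1$, an explicit scaling gives the error bound constant $\frac1{1-\theta}\big(\frac{1+5\theta}{1-\theta}\big)^{n-1}$, independently of $m$. The problem can be solved in time polynomial in this constant and the input length (Theorems 4.1 and 4.2).

We do not decide whether the P-matrix LCP is polynomially solvable. The statements about solving are equivalences with that problem. For comparison with Theorem 2.3, Fu [8] proved inapproximability of the real structured singular value when repeated scalar parameters are allowed. The sign-real spectral radius is the case without repetitions.

Section 2 constructs the equivalent forms and proves the hardness results. Section 3 gives the iterative method, and Section 4 the error bound and the complexity estimate. Section 5 shows that the error bound is sharp, and Section 6 concludes.

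We now collect the notation and known results that are needed.

Write $H_0=M$ and $y^+=\max\{0,y\}$. Inequalities, absolute values, maxima and minima are taken entrywise, and $e_j$ is the $j$-th unit vector. Let $\mathcal D$ be the set of tuples $D=(D_0,\dots,D_m)$ of nonnegative diagonal matrices with sum $I$. Put
$$J(D)=\sum_{i=0}^mH_iD_i,\qquad \overline\alpha(H)=\max_{D\in\mathcal D}\|J(D)^{-1}\|,\qquad \underline\alpha(H)=\max_{D\in\mathcal D}\|J(D)\|.$$
A subscript on $\overline\alpha$ or $\underline\alpha$ specifies the $\ell_p$ norm. In complexity statements the data are rational and written in binary, and the hypotheses on $H$ are promises.

**Definition 1.1** [16]. A column representative of $H$ is a matrix whose $j$-th column, for each $j$, is the $j$-th column of one of $H_0,\dots,H_m$. We say that $H$ has the column W-property if the determinants of all column representatives are nonzero and have the same sign.

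**Definition 1.2.** Let $M$ be nonsingular. Then $\rho_s(H)$ is the largest modulus of a real eigenvalue of $\sum_{i=1}^mA_iD_i$, over all real diagonal matrices $D_i$ with $\sum_{i=1}^m|D_i|\le I$. For $m=1$ we write $\rho_s(A_1)$. In this case it is the sign-real spectral radius of [14].

Thus $1/\rho_s(H)$ is the factor by which the differences $H_i-M$ can be magnified, with either sign, before the W-property is lost. Each condition in (1.3) implies $\rho_s(H)<1$.

**Definition 1.3.** Let $0\le\eta\le1$. An $\eta$-solution of LCP$(G,q)$ is a pair $x,w\ge0$ with $w=q+Gx$ and
$$\min\{x,w\}\le(1-\eta)\max\{x,w\}.$$
A $0$-solution is any feasible point, and a $1$-solution is an exact solution.

**Lemma 1.1** [16]. *The following are equivalent: $H$ has the column W-property; $J(D)$ is nonsingular for all $D\in\mathcal D$; the EHLCP$(H,d)$ has a unique solution for every $d$.*

In particular, $\rho_s(H)<1$ implies the W-property, because $M^{-1}J(D)=I-\sum_{i\ge1}A_iD_i$.

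**Lemma 1.2** [11]. *Let $c_0=0$ and $c_i=d_1+\dots+d_i$. Define*
$$w(y)=(-y)^+,\qquad x_i(y)=\min\{(y-c_{i-1})^+,d_i\}\ \ (i<m),\qquad x_m(y)=(y-c_{m-1})^+,$$
*and $r(y)=q+\sum_iH_ix_i(y)-Mw(y)$. Then $\sum_ix_i(y)-w(y)=y$, and the solutions of (1.1) are the tuples $(w(y),x_1(y),\dots,x_m(y))$ with $r(y)=0$. For all $y,y'$ there is $D\in\mathcal D$ such that*
$$r(y)-r(y')=J(D)(y-y').\tag{1.5}$$

**Lemma 1.3** [14]. *For a real matrix $A=(a_{ij})$ and distinct indices $j_1,\dots,j_l$,*
$$|a_{j_1j_2}a_{j_2j_3}\cdots a_{j_lj_1}|^{1/l}\le(3+2\sqrt2)\,\rho_s(A).$$

## 2 The equivalent form

We first rewrite the EHLCP as an LCP and then enlarge its margin. The first step is elementary. An analogous reduction for vertical problems is given in [1].

**Proposition 2.1.** *If $H$ has the column W-property, the EHLCP$(H,d)$ reduces in polynomial time to an LCP of order $mn$ with an integer P-matrix and an integer right-hand side.*

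**Proof.** For $s=(s_1,\dots,s_m)\in\mathbb R^{mn}$ put $s_{m+1}=0$ and
$$y=\sum_{i=1}^mA_i(s_i-s_{i+1})-M^{-1}q,\qquad v_1=s_1-y,\qquad v_{i+1}=s_{i+1}-s_i+d_i\quad(i<m).$$
This defines an affine map $v=Gs+g$.

The conditions $s,v\ge0$ and $s^Tv=0$ say that $s_1=y^+$ and $s_{i+1}=(s_i-d_i)^+$. Equivalently, $s_i=(y-c_{i-1})^+$ for all $i$. Then $s_i-s_{i+1}=x_i(y)$, and the definition of $y$ becomes $r(y)=0$. Hence the solution of LCP$(G,g)$ gives the solution of (1.1).

To see that $G$ is a P-matrix, let $E=\operatorname{diag}(E_1,\dots,E_m)$ be diagonal with $0\le E\le I$, and suppose that $(I-E+GE)\xi=0$. Put $s=E\xi$, so that $\xi=s-Gs$. This means
$$\xi_1=\sum_iA_i(s_i-s_{i+1}),\qquad \xi_{i+1}=s_i.$$
Therefore $s_i=E_1\cdots E_i\xi_1$. Set $E_{m+1}=0$, $D_0=I-E_1$ and $D_i=E_1\cdots E_i(I-E_{i+1})$. Then $D\in\mathcal D$ and $\xi_1=\sum_{i\ge1}A_iD_i\xi_1$, that is, $J(D)\xi_1=0$. Lemma 1.1 gives $\xi_1=0$, and so $\xi=0$.

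By Lemma 1.1 again, $G$ is a P-matrix. Finally, multiply $G$ and $g$ by a common denominator. $\square$

The second step is related to the classical penalty method, in which complementarity is replaced by a function with one very large and one very small slope. We obtain such a function by composing many functions whose two slopes are both close to one.

Let $G\in\mathbb R^{n\times n}$, $g\in\mathbb R^n$, $\lambda,\mu>0$, and let $h$ be a positive integer such that $I+\lambda^hG$ is nonsingular. Consider
$$y^{(t+1)}=\lambda y^{(t)}+\mu x^{(t)}\quad(t=0,\dots,h-1),\qquad y^{(0)}+Gy^{(h)}+g=0.\tag{2.1}$$
Given $x=(x^{(0)},\dots,x^{(h-1)})$, these equations determine $y=(y^{(0)},\dots,y^{(h-1)})$ uniquely. Indeed, substitution gives $y=Ax-q$, with blocks
$$A_{ts}=\mu\lambda^{t-1-s}\big(\chi_{s<t}I-\lambda^hW\big),\qquad q_t=\lambda^t(I+\lambda^hG)^{-1}g,\tag{2.2}$$
where $W=(I+\lambda^hG)^{-1}G$, and $\chi_{s<t}$ is $1$ if $s<t$ and $0$ otherwise.

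We call LCP$(I-A,q)$ the *chain extension* of $(G,g)$. Its equation $w=q+(I-A)x$ says precisely that $x$ and $y=x-w$ satisfy (2.1).

**Lemma 2.1.** *Let $D=\operatorname{diag}(D^{(0)},\dots,D^{(h-1)})$ be a real diagonal matrix, and let $\Theta=\prod_{t=0}^{h-1}(\lambda I+\mu D^{(t)})$. Then $I-AD$ is singular if and only if $I+G\Theta$ is singular. If $G$ is a P-matrix, then $\rho_s(A)\le\mu/\lambda$.*

**Proof.** The equation $y=ADy$ is (2.1) with $g=0$ and $x=Dy$. In that case $y$ is determined by $y^{(0)}$, and $y^{(h)}=\Theta y^{(0)}$. The last equation of (2.1) becomes $(I+G\Theta)y^{(0)}=0$. This proves the first claim.

For the second, expand in principal minors:
$$\det(I+G\Theta)=\sum_{\mathcal S\subseteq\{1,\dots,n\}}\det G_{\mathcal S\mathcal S}\prod_{j\in\mathcal S}\Theta_{jj}.\tag{2.3}$$
If $\|D\|_\infty<\lambda/\mu$, then $\Theta$ has a positive diagonal, and (2.3) is positive. Hence $I-AD$ is nonsingular for all such $D$, which gives $\rho_s(A)\le\mu/\lambda$. $\square$

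The next lemma is a standard rounding argument.

**Lemma 2.2.** *Let $G$ be an integer P-matrix of order $n$ and $g$ an integer vector. Let $U$ bound the absolute values of all minors of $(I,G,g)$, and let $0<\varepsilon<1/(2nU^3)$. Suppose that $v=Gz+g$ and*
$$|v_j|\le\varepsilon z_j\quad(j\in\mathcal J),\qquad |z_j|\le\varepsilon v_j\quad(j\notin\mathcal J).$$
*Then the complementary basic solution in which $z_j$ is basic exactly for $j\in\mathcal J$ solves LCP$(G,g)$.*

**Proof.** Write $v-Gz=g$ as $Bu+B'u'=g$, where $B$ is this complementary basis. By hypothesis, $u\ge0$ and $|u'|\le\varepsilon u$. The basic solution is
$$\bar u=B^{-1}g=u+B^{-1}B'u'.$$
By Cramer's rule, the entries of $\bar u$ and $B^{-1}B'$ are at most $U$ in absolute value, and a negative entry of $\bar u$ is at most $-1/U$.

Thus $\|u\|_\infty\le U+nU\varepsilon\|u\|_\infty$, so $\|u\|_\infty\le2U$. It follows that $\bar u_j\ge-2nU^2\varepsilon>-1/U$ for all $j$. Therefore $\bar u\ge0$. $\square$

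We can now prove the main reduction.

**Theorem 2.1.** *Let $G$ and $g$ be integer data of order $n$ and length $L$, and let $k,p$ be positive integers. In time polynomial in $L,k,p$ one can construct an LCP$(I-A,q)$ of order $N=Kk$, where $K$ is independent of $k$ and polynomially bounded in $L$ and $p$, with the following properties.*

1. *$|a_{ij}|\le1/k$, and $\|A\|_1,\|A\|_\infty\le(1+1/p)^2$.*
2. *If $G$ is a P-matrix, then $\rho_s(A)\le1/k$. Moreover, any $(1/k)$-solution of LCP$(I-A,q)$ yields the exact solution of LCP$(G,g)$ by one linear solve.*
3. *If $G$ has a negative principal minor, then $I-A$ is not a P-matrix, and $\rho_s(A)\ge1$.*

**Proof.** Let $U=n!\,a^n$, where $a\ge1$ is the largest absolute value of an entry of $(I,G,g)$. Put
$$\sigma=\frac1{2pnU},\qquad \ell=\lceil\log_2(8pn^2U^4)\rceil,\qquad \varepsilon=\frac{2^{-\ell}}{\sigma}<\frac1{2nU^3},$$
$$\lambda=1-\frac1{4k},\qquad \mu=\frac{1+1/p}{4k},\qquad h=4kp\ell.$$
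Take the chain extension of $(\sigma G,\sigma g)$. It exists because $\|\sigma G\|_\infty\le1/2$. Its order is $Kk$ with $K=4p\ell n$, and (2.2) can be evaluated in polynomial time. Since $\lambda+\mu=1+1/(4kp)$, we have
$$(\lambda+\mu)^h\ge2^\ell,\qquad \lambda^h\le2^{-\ell},\qquad k\mu\le\tfrac12<\lambda.\tag{2.4}$$

*Proof of 1.* In both the $1$-norm and the $\infty$-norm, $\|\sigma G\|\le1/(2p)$. Hence the matrix $W$ of the extension satisfies $\|W\|\le1/p$.

All powers of $\lambda$ that occur with nonzero coefficient in $A_{ts}$ have nonnegative exponents. So every entry of $A$ is at most $\mu(1+1/p)\le1/k$ in absolute value. Summing the geometric series along a row or a column gives
$$\|A\|\le\frac{\mu}{1-\lambda}(1+\|W\|)\le(1+1/p)^2.$$

*Proof of 2.* By Lemma 2.1 and (2.4), $\rho_s(A)\le\mu/\lambda<1/k$.

Let $(x,w)$ be a $(1/k)$-solution, and let $y=x-w$. Then $|y|\ge\max\{x,w\}/k$, so
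$$y^+\le x\le k|y|.$$
Fix a coordinate $j$. The recursion in (2.1) leaves three cases.

- If $y^{(t)}_j>0$, then $y^{(t+1)}_j\ge(\lambda+\mu)y^{(t)}_j$.
- If $y^{(t)}_j<0$, then $\lambda y^{(t)}_j\le y^{(t+1)}_j\le(\lambda-k\mu)y^{(t)}_j<0$.
- If $y^{(t)}_j=0$, then $x^{(t)}_j=0$ and $y^{(t+1)}_j=0$.

Thus the sign is constant along the chain. Positive values grow geometrically, and negative values decay geometrically.

Let $\mathcal J=\{j:y^{(0)}_j>0\}$. By (2.4),
$$y^{(h)}_j\ge2^\ell y^{(0)}_j\quad(j\in\mathcal J),\qquad |y^{(h)}_j|\le2^{-\ell}|y^{(0)}_j|\quad(j\notin\mathcal J).$$
Put $z=y^{(h)}$ and $v=-y^{(0)}/\sigma$. The last equation of (2.1) reads $v=Gz+g$. For $j\in\mathcal J$ we get $|v_j|\le\varepsilon z_j$. For $j\notin\mathcal J$ we get $v_j\ge0$ and $|z_j|\le2^{-\ell}\sigma v_j\le\varepsilon v_j$. Lemma 2.2 now gives the exact solution.

*Proof of 3.* Let $\det G_{\mathcal J\mathcal J}\le-1$. For $\tau\in[0,1]$, let every block $D^{(t)}$ have diagonal entries $\tau$ on $\mathcal J$ and $0$ elsewhere. At $\tau=0$ we have $\det(I+\sigma G\Theta)>0$, because $\|\sigma G\Theta\|_\infty<1$.

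At $\tau=1$, (2.4) gives $\sigma\Theta_{jj}\ge1/\varepsilon$ on $\mathcal J$ and $\sigma\Theta_{jj}\le\varepsilon$ elsewhere. Expand as in (2.3) and divide by $\prod_{j\in\mathcal J}\sigma\Theta_{jj}$. The term $\mathcal S=\mathcal J$ is at most $-1$. The other terms have total absolute value at most
$$U\sum_{\mathcal S\ne\mathcal J}\varepsilon^{|\mathcal S\triangle\mathcal J|}=U\big((1+\varepsilon)^n-1\big)\le2nU\varepsilon<1.$$
So the determinant is negative at $\tau=1$, and it vanishes for some $\tau\in(0,1)$.

For this $\tau$, Lemma 2.1 shows that $I-AD=(I-D)+(I-A)D$ is singular. Hence $\rho_s(A)\ge1$, and $I-A$ is not a P-matrix by Lemma 1.1. $\square$

Fix $0<\delta<1$, and choose
$$p=\lceil3/\delta\rceil,\qquad k=K^{\lceil1/\delta\rceil}.\tag{2.5}$$
Then $(1+1/p)^2\le1+\delta$ and $1/k\le N^{-1+\delta}$, and the construction takes time polynomial in $L$. This gives the following two theorems.

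**Theorem 2.2.** *For every fixed $0<\delta<1$, the following problems are polynomial-time reducible to one another.*

1. *Solve an EHLCP with the column W-property, where $m$ and $n$ are part of the input.*
2. *Solve an LCP$(I-A,q)$ of order $N$ that satisfies (1.4).*
3. *Find an $N^{-1+\delta}$-solution of an LCP$(I-A,q)$ of order $N$ that satisfies (1.4).*

**Proof.** An exact solution is an $\eta$-solution for every $\eta$, so problem 3 reduces to problem 2. For $N\ge2$, (1.4) gives $\rho_s(A)<1$, so problem 2 is a special case of problem 1. Proposition 2.1 and Theorem 2.1, with the choice (2.5), reduce problem 1 to problem 3. $\square$

**Theorem 2.3.** *Fix $0<\delta<1$. Given a rational matrix $A$ of order $N$, it is NP-hard to distinguish the following cases:*

- *$A$ satisfies (1.4);*
- *$I-A$ is not a P-matrix, so that $\rho_s(A)\ge1$.*

*In particular, approximating the sign-real spectral radius within a factor $N^{1-\delta}$ is NP-hard for every fixed $\delta>0$.*

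**Proof.** Deciding whether an integer matrix $G_0$ of order $n$ is a P-matrix is co-NP-complete [5]. Let $U_0\ge1$ be an integer of polynomial length bounding its minors in absolute value. Put $\gamma=1/(2^{n+1}U_0)$.

Each principal minor of $G_0-\gamma I$ differs from that of $G_0$ by at most $2^nU_0\gamma<1$. So if $G_0$ is a P-matrix, then $G_0-\gamma I$ is one too. If all principal minors of $G_0-\gamma I$ are nonnegative, then adding $\gamma I$ makes them all positive, and $G_0$ is a P-matrix.

Thus the integer matrix $G=\gamma^{-1}G_0-I$ is a P-matrix when $G_0$ is one, and has a negative principal minor otherwise. Apply Theorem 2.1 with (2.5). For the last statement, use the first with $\delta/2$ in place of $\delta$. $\square$

**Remark 2.1.** For $m=1$, Lemma 4.1 below gives Rump's estimate $\rho_s(A)\le\rho(|A|)\le6N\rho_s(A)$. So the simple test $\rho(|A|)<1$ certifies the W-property whenever $\rho_s(A)<1/(6N)$. By Theorem 2.3, no polynomial-time sufficient condition can improve this guarantee by a factor $N^{\delta}$ unless P = NP.

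**Remark 2.2.** The equivalence for exact solutions extends to two related problems.

- For the box-constrained problem, take $H_1=I-A$ and let $d_1$ exceed the Cramer bound on the solution. Then $A_2=0$, and $\rho_s$ is unchanged.
- The equation $y=Ay^+-q$ is the absolute value equation $y=A'|y|-2(2I-A)^{-1}q$, where $A'=(2I-A)^{-1}A$. The identity $(2I-A)(I-A'D)=2I-A(I+D)$ gives $\rho_s(A')\le\rho_s(A)/(2-\rho_s(A))$.

The accuracy in problem 3 of Theorem 2.2 is optimal up to the exponent, as the next result shows.

**Proposition 2.2.** *For an LCP of order $N$ with a P-matrix, a $\frac1{8N^2}$-solution can be found in expected polynomial time.*

**Proof.** Take the data to be integer, and let $U$ bound their minors as in Lemma 2.2. At the solution, $x_j+w_j=|x_j-w_j|$ lies in $\{0\}\cup[1/U,U]$.

Start with $s_j=U$ for all $j$. Let $\mathcal F$ be the set of feasible points with $x+w\le s$. Whenever $s_j>0$ and $|x_j-w_j|\le s_j/2$ throughout $\mathcal F$, halve $s_j$, and set it to zero if it falls below $1/U$. Each test consists of two linear programs, and $\mathcal F$ always contains the solution.

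After $O(N\log U)$ steps, each $j$ with $s_j>0$ has a point $P_j\in\mathcal F$ at which $|x_j-w_j|>s_j/2$. If there is no such $j$, the solution is zero.

Otherwise choose independent uniform $\tau_j\in\{1,\dots,2N\}$, and consider $\sum_j\tau_jP_j$. With the other coefficients fixed, at most one value of $\tau_j$ gives $|x_j-w_j|\le s_j/4$ at this sum. So with probability at least $1/2$, this happens for no $j$ with $s_j>0$. Dividing by $\sum_j\tau_j\le2N^2$ then gives a point of $\mathcal F$ with
$$|x_j-w_j|\ge\frac{s_j}{8N^2}\ge\frac{\max\{x_j,w_j\}}{8N^2}\quad\text{for all }j.$$
Repeat the random choice until this holds. $\square$

## 3 The max-min iterative method

We turn to the tractable side of the threshold. The following gradient-type method converts any error bound into a convergence rate. Its direction uses the minmod rule familiar from finite volume schemes. It needs no pivoting and no linear solves.

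**Method 3.1.** Choose $b\ge\underline\alpha_2(H)$ and $y^0\in\mathbb R^n$. For $k=0,1,2,\dots$, put $r^k=r(y^k)$ and compute
$$u^k=\max\Big\{\min_{0\le i\le m}H_i^Tr^k,\ \min\Big\{0,\max_{0\le i\le m}H_i^Tr^k\Big\}\Big\},\qquad y^{k+1}=y^k-b^{-2}u^k.$$

Thus $u^k_j$ is the point nearest to zero in the interval spanned by the numbers $(H_i^Tr^k)_j$, $0\le i\le m$.

**Theorem 3.1.** *Let $H$ have the column W-property. Then Method 3.1 converges to the zero $y^*$ of $r$ from every starting point, and*
$$\|r^{k+1}\|_2^2\le\Big(1-\frac1{b^2\,\overline\alpha_2(H)^2}\Big)\|r^k\|_2^2.$$

**Proof.** We drop the index $k$. By (1.5), the new residual is $r-b^{-2}J(D)u$ for some $D\in\mathcal D$.

The number $(J(D)^Tr)_j$ lies in the interval whose point nearest to zero is $u_j$. Hence $u_j(J(D)^Tr)_j\ge u_j^2$, and
$$\|r-b^{-2}J(D)u\|_2^2\le\|r\|_2^2-2b^{-2}\|u\|_2^2+b^{-2}\|u\|_2^2=\|r\|_2^2-b^{-2}\|u\|_2^2.$$

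Each $u_j$ is a convex combination of the numbers $(H_i^Tr)_j$. So $u=J(D')^Tr$ for some $D'\in\mathcal D$, which gives $\|u\|_2\ge\|r\|_2/\overline\alpha_2(H)$. This proves the estimate. Finally, (1.5) gives $\|y^k-y^*\|_2\le\overline\alpha_2(H)\|r^k\|_2$. $\square$

## 4 The global error bound

Throughout this section, $\rho_s(H)\le\theta$ with $0<\theta<1$. Put
$$\Gamma=\frac1{1-\theta}\Big(\frac{1+5\theta}{1-\theta}\Big)^{n-1}.$$
For $\theta\le1/2$ we have $\Gamma=e^{O(n\theta)}$. We first choose suitable units for the unknowns.

**Lemma 4.1.** *Let $a_{lj}=\max_i|(A_i)_{lj}|$. Starting from $s=(1,\dots,1)^T$, perform $n$ simultaneous updates*
$$s_l\leftarrow\max\Big\{1,\ \max_j\frac{a_{lj}s_j}{6\theta}\Big\}\quad(l=1,\dots,n),$$
*and let $S=\operatorname{diag}(s)$. Then every entry of every $S^{-1}A_iS$ is at most $6\theta$ in absolute value.*

**Proof.** A simple cycle of the matrix $(a_{lj})$ uses each column at most once. So its entries are, up to sign, entries of a single matrix $A$ whose columns are chosen from $A_1,\dots,A_m$. Since $\rho_s(A)\le\rho_s(H)$, Lemma 1.3 shows that the geometric mean of these entries is at most $6\theta$.

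Give the arc $l\to j$ the weight $a_{lj}/(6\theta)$. Then no cycle has a product of weights greater than one. After $t$ updates, $s_l$ is the largest product along a walk of length at most $t$ starting at $l$. This is constant for $t\ge n-1$, so $a_{lj}s_j\le6\theta s_l$ for all $l,j$. $\square$

The key estimate says that the ordered components of an error vector cannot grow too fast. A large gap between them would produce a large real eigenvalue.

**Lemma 4.2.** *Let $B\in\mathbb R^{n\times n}$ satisfy $\rho_s(B)\le\theta<1$ and $|b_{lj}|\le\beta$. Then*
$$\|(I-B)^{-1}\|_\infty\le\frac1{1-\theta}\Big(1+\frac\beta{1-\theta}\Big)^{n-1}.$$

**Proof.** Let $(I-B)v=f$. After a simultaneous permutation of rows and columns, assume that $|v_1|\le\dots\le|v_n|$. Fix $k$ with $v_k\ne0$, and let $v'=(0,\dots,0,v_k,\dots,v_n)^T$.

We claim that $|(Bv')_j|\le\theta|v_j|$ for some $j\ge k$. Suppose not. Define a diagonal matrix $D$ by $D_{jj}=v_j/(Bv')_j$ for $j\ge k$ and $D_{jj}=0$ for $j<k$. Then $DBv'=v'$ and $0<\|D\|_\infty<1/\theta$. Hence $BD/\|D\|_\infty$ has the real eigenvalue $1/\|D\|_\infty>\theta$, a contradiction.

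For this $j$, the $j$-th equation is $v_j=f_j+(Bv')_j+\sum_{l<k}b_{jl}v_l$. It gives
$$(1-\theta)|v_k|\le(1-\theta)|v_j|\le\|f\|_\infty+\beta\sum_{l<k}|v_l|.$$
The inequality between the outer terms also holds when $v_k=0$. By induction on $k$,
$$|v_k|\le\frac{\|f\|_\infty}{1-\theta}\Big(1+\frac\beta{1-\theta}\Big)^{k-1}.$$
Take $k=n$. $\square$

**Theorem 4.1.** *Let $\rho_s(H)\le\theta<1$, and let $S$ be as in Lemma 4.1. For every $d$ and every $y\in\mathbb R^n$,*
$$\frac{\|S^{-1}M^{-1}r(y)\|_\infty}{1+6n\theta}\le\|S^{-1}(y-y^*)\|_\infty\le\Gamma\,\|S^{-1}M^{-1}r(y)\|_\infty.\tag{4.1}$$

**Proof.** By (1.5), there is $D\in\mathcal D$ such that
$$S^{-1}M^{-1}r(y)=(I-B)S^{-1}(y-y^*),\qquad B=\sum_{i=1}^mS^{-1}A_iS\,D_i.$$
Lemma 4.1 gives $|b_{lj}|\le6\theta$, and the lower bound follows. Diagonal matrices commute, so Definition 1.2 gives $\rho_s(B)\le\rho_s(H)\le\theta$. Lemma 4.2 with $\beta=6\theta$ gives the upper bound. $\square$

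**Theorem 4.2.** *Given a rational $\theta<1$ and an EHLCP with $\rho_s(H)\le\theta$, the exact solution can be computed deterministically in time polynomial in $\Gamma$ and the input length. In particular, for each fixed $C$, the problems with $\rho_s(H)\le\min\{1/2,\,C\log n/n\}$ are solvable in polynomial time, for arbitrary $m$.*

**Proof.** Replace $H_i$, $q$, $d_i$ and $y$ by $S^{-1}M^{-1}H_iS$, $S^{-1}M^{-1}q$, $S^{-1}d_i$ and $S^{-1}y$. The resulting problem is equivalent and has polynomial length. By the preceding proof, it satisfies
$$\underline\alpha_2\le b:=1+6n\theta,\qquad \overline\alpha_2\le\sqrt n\,\Gamma.$$

The vector $y^*$ solves a linear system whose matrix is a column representative. Its components are therefore fractions with numerators and denominators bounded by a computable integer $V$ of polynomial length.

Run Method 3.1 from $y^0=0$. By Theorem 3.1, the error falls below $1/(2V^2)$ after $O(nb^2\Gamma^2\log(nb\Gamma V))$ steps. Continued fractions then recover $y^*$ exactly.

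Each step uses only comparisons, additions and multiplications by fixed rational numbers. Hence the length of the iterates grows at most linearly with the number of steps. $\square$

**Remark 4.1.** The hypothesis $\rho_s<1$ covers every W-problem after a change of units. Replace $H_i$, $x_i$ and $d_i$ by $tH_i$, $x_i/t$ and $d_i/t$ for $i\ge1$, and let $G_i=M^{-1}H_i$ refer to the original data. The $j$-th column of $I-\sum_iA_iD_i$ then has the form
$$\tau_0e_j+t\sum_i\tau_iG_ie_j,\qquad \sum_{i\ge1}|\tau_i|\le1,\qquad \tau_0=1-\sum_{i\ge1}\tau_i\ge2\sum_{i\ge1}(-\tau_i)^+.$$
After division by $\tau_0+t\sum_i\tau_i^+>0$, this column is within $O(t)$ of a convex combination of $e_j,G_1e_j,\dots,G_me_j$. By Lemma 1.1 and compactness, all these matrices are nonsingular for small $t$. Thus $\rho_s<1$.

## 5 An example

The following example is computed exactly. It shows that the exponential factor in (4.1) is not caused by our choice of scaling.

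**Example 5.1.** Let $0<\theta<1$, $k\ge1$, $n=2k+2$ and $\Lambda=(1+\theta)^k$. Take the chain extension of the scalar $G=1/\Lambda$ with $\lambda=1$, $\mu=\theta$ and $h=n$. With indices $0,\dots,n-1$, this gives
$$M=I,\qquad H_1=I-A,\qquad a_{ts}=\theta\Big(\chi_{s<t}-\frac1{1+\Lambda}\Big).$$
By Lemma 2.1, $\rho_s(A)\le\theta$.

We claim that for every nonsingular $P$, all positive diagonal $S_0,S_1$, and every $\ell_p$ norm, the block matrix $H'=(PMS_0,PH_1S_1)$ satisfies
$$\kappa:=\overline\alpha(H')\,\underline\alpha(H')\ge\tfrac12\,\theta^{1/2}(1+\theta)^{(n-2)/8}.\tag{5.1}$$

Let $R=I-AD$ and $R'=I-AD'$, where $D$ and $D'$ are the diagonal indicator matrices of $\{1,\dots,k\}$ and $\{k+2,\dots,2k+1\}$. Both are column representatives.

The vector $v=R^{-1}Ae_0$ solves (2.1) with $g=0$ and $x=Dv+e_0$. Hence $v_{k+1}=\Lambda(v_0+\theta)$, and the closing equation is $v_0+(v_0+\theta)=0$. So $v_{k+1}=\Lambda\theta/2$. In the same way, $v'=R'^{-1}Ae_{k+1}$ has $v'_0=-\theta/2$.

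Since $Re_0=e_0$ and $R'e_{k+1}=e_{k+1}$, we obtain
$$|(R^{-1}H_1)_{k+1,0}|=\frac{\Lambda\theta}2,\qquad |(R'^{-1}H_1)_{0,k+1}|=\frac\theta2.$$

For any two column representatives $X,Y$ of $H'$, every entry of $X^{-1}Y$ is at most $\kappa$ in absolute value. The factor $P$ cancels in such a product. Put $\sigma_j=(S_1)_{jj}/(S_0)_{jj}$. Multiplying the scaled versions of the two entries above gives
$$\sigma_0\sigma_{k+1}\frac{\Lambda\theta^2}4\le\kappa^2.$$

Next, let $X$ take only its $j$-th column from $PH_1S_1$, and let $Y=PMS_0$. The $(j,j)$ entry of $X^{-1}Y$ is $1/(\sigma_j(H_1)_{jj})$, and $1\le(H_1)_{jj}\le2$. Hence $\sigma_j\ge1/(2\kappa)$ for every $j$. Combining the two estimates gives $\kappa^4\ge\Lambda\theta^2/16$, which is (5.1).

Together with Theorem 4.1, this determines the worst optimally preconditioned ratio between the upper and lower error bounds. For $1/n\le\theta\le1/2$ it is $e^{\Theta(n\theta)}$, up to factors polynomial in $n$. It is polynomially bounded exactly when $\theta=O(\log n/n)$.

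## 6 Conclusion

We have determined, up to a factor $n^{o(1)}$, how large the margin in the column W-property must be to help. For $\rho_s=O(\log n/n)$, the EHLCP has a computable polynomial error bound and is solvable in polynomial time, whatever the length of the chain. For $\rho_s\le n^{-1+\delta}$, the error bound can be superpolynomial in every scaling, and certifying the W-property is NP-hard. In that range, solving the problem is as hard as solving an arbitrary P-matrix LCP, even when the conditions (1.3) fail by at most $\delta$.

Two questions remain open besides the complexity of the P-matrix LCP itself. The first is the exact threshold for $\eta$-solutions, which lies between $1/(8N^2)$ and $N^{-1+\delta}$. The second concerns absolute accuracy. Our hardness result uses exact feasibility and relative complementarity, so it does not exclude reducing the residual of a box-constrained problem with bounded data below $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$.
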